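# The Exact Worst-Case Cost of Differential Privacy in LQR Consensus with Two-Level Private Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how close a network of single integrators can come to its optimal team linear quadratic regulator (LQR) cost when each agent's weight matrices are $\epsilon$-differentially private and all other data are public. Suppose each agent has two possible weight pairs, ordered and within a factor $\kappa$. For every finite horizon, the best worst-case ratio to the centralized optimum is an explicit constant $\rho(\kappa,\epsilon)$. It tends to the Kantorovich constant as $\epsilon\to0$, and is asymptotic to $\kappa/(2+2\sqrt{2\cosh\epsilon-1})$ as $\kappa\to\infty$. One broadcast bit per agent guarantees this ratio for every graph, dimension and convex constraint set, using an offline computation exponential in the number of agents. On long paths no private protocol does better, even with a trusted curator. For an infinite horizon, public input weights and no constraints, the exact value is $\sqrt\rho$. For finite horizons and $K$ arbitrary pairs per agent, we determine the worst-case excess cost, over all dimensions, up to absolute constants.

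## I. Introduction

The weights in an agent's quadratic cost describe how it values agreement against effort. A network needs this information to share the work of coordination sensibly, but the agent may wish to conceal it. Differential privacy [2] quantifies the concealment. Consensus alone does not measure what is lost, since a controller that ignores the weights can reach consensus and reveal nothing. The loss appears in the cost that the weights define.

Ma, Wang, Spurgeon and Chen [1] proposed protecting only the LQR weight pairs, drawn from finite feasible sets. They study a receding-horizon controller with error-dependent Laplace noise and bound its consensus error. Later work replaces the injected noise by channel noise and studies the tracking error [3], [4]. The cost of privacy has been analyzed when the protected data are states or references [5]–[7]. Jointly private convex programming [8] gives additive guarantees that deteriorate with the number of coupling constraints. Competitive ratios for control design with limited model information were studied in [9], [10], without privacy. When nothing is known about the weights beyond a factor $\kappa$, least squares loses at most the Kantorovich constant $(\kappa+1)^2/(4\kappa)$ [11], [12]. We know of no previous tight bound on the team cost when the weights are disclosed privately.

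This paper gives such bounds for the agents and private data of [1]. Define

$$
\rho(\kappa,\epsilon)=\frac1{1-\delta},\qquad 
\delta=\max_{r\ge0}\frac{(\kappa-1)^2\,r(1+r)}{(1+\kappa^2r)(1+2r\cosh\epsilon+r^2)}. \tag{1}
$$

For two ordered weight levels, the worst-case ratio is exactly $\rho$ over a finite horizon. It is exactly $\sqrt\rho$ over an infinite horizon with public input weights and no constraints (Theorems 1 and 2). For $K$ arbitrary pairs and a finite horizon, it is $1+\Theta(s^2/(1+s))$, where $s=(\kappa-1)\min\{1,\sqrt{(K-1)\mathrm e^{-\epsilon}}\}$ and the lower bound uses dimension $K$ (Theorem 3). The lower bounds cover all private protocols. The matching protocols need global public data and one network-wide broadcast, so they use more than the neighbor communication of [1].

Our messages are randomized responses [13]. Kairouz, Oh and Viswanath [14] showed that these are optimal among protocols in which parties holding one bit each communicate without a curator. That result neither evaluates the cost nor covers a curator. Bounding a cost ratio through a variational inequality is a technique from selfish routing [15]. The new step is to compute the plans for all possible reports jointly, coupled by a $2\times2$ matrix chosen so that the upper bound meets the lower bound.

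**Notation:** $\|y\|_M^2=\langle y,My\rangle$, and $\preceq$ is the semidefinite order. For $a=(a_0,a_1)$ we write $\Delta a=a_0-a_1$. Products of such pairs are entrywise. Throughout, $\kappa>1$, $\epsilon>0$ and

$$
h=1-1/\kappa,\qquad q=1/(1+\mathrm e^\epsilon),\qquad \sigma^2=q(1-q).
$$

## II. Problem Formulation

Consider $N$ agents $x_i(t+1)=x_i(t)+u_i(t)$ in $\mathbb R^n$, on a directed graph with in-neighbor sets $\mathcal N_i$. Agent $i$ holds a pair of positive definite matrices, written $S_i=\mathrm{diag}\{Q_i,R_i\}$, from a finite feasible set. The database is $W=(S_1,\dots,S_N)$. For a horizon $T\le\infty$, the team cost is

$$
J_W(u)=\sum_{t=0}^{T-1}\sum_{i=1}^N\Big(\|u_i(t)\|_{R_i}^2+\sum_{j\in\mathcal N_i}\|x_i(t+1)-x_j(t+1)\|_{Q_i}^2\Big).
$$

This sums the stage costs of [1] along the realized trajectories, charging disagreement after each move. The input sequence $u$ must lie in a convex set $\mathcal U$ that is closed under pointwise limits. This allows polyhedral state and input constraints.

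An *instance* consists of the graph, initial states, horizon, feasible sets and $\mathcal U$, all of which are public.

**Assumption 1.** The optimum $J_W^*=\min_{u\in\mathcal U}J_W(u)$ is positive and finite.

**Definition 1.** A *protocol* maps each database to a random $u\in\mathcal U$. It is *$\epsilon$-private* if, whenever $W$ and $W'$ differ only in $S_i$, every event $\mathcal E$ determined by $(u_j)_{j\ne i}$ satisfies $\mathbb P_W(\mathcal E)\le\mathrm e^\epsilon\,\mathbb P_{W'}(\mathcal E)$.

This is joint differential privacy [16]. It permits a trusted curator, and it lets $u_i$ depend freely on $S_i$. It holds whenever the messages are $\epsilon$-differentially private and each input is computed from the messages and the agent's own pair [8, Lemma 1], which is the architecture of [1].

The adjacency relation of [1] contains ours, so our lower bounds apply to it. The two relations coincide when no feasible set contains two proportional pairs.

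**Definition 2.** An instance is *two-level* if each feasible set has the form $\{S_i^-,S_i^+\}$ with $S_i^-\preceq S_i^+\preceq\kappa S_i^-$, possibly with $S_i^-=S_i^+$. It is *$K$-level* if each feasible set has at most $K$ elements, all satisfying $\bar S_i\preceq S_i\preceq\kappa\bar S_i$ for some public positive definite pair $\bar S_i$. No ordering is required in the $K$-level case, even for $K=2$.

**Lemma 1** (Lions and Stampacchia [17]). Let $a$ be a bounded bilinear form on a real Hilbert space, not necessarily symmetric, with $a(y,y)\ge\alpha\|y\|^2$ for some $\alpha>0$. Every nonempty closed convex set $\mathcal K$ contains a unique $y$ such that $a(y,v-y)\ge0$ for all $v\in\mathcal K$.

**Problem 1.** Determine the supremum, over the instances of a given class, of

$$
\Pi=\inf_{\epsilon\text{-private protocols}}\ \max_W\ \frac{\mathbb E[J_W(u)]}{J_W^*}.
$$

## III. Main Results

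### A. A One-Bit Consensus Mechanism

In a two-level instance, put $B_i=(S_i^+-S_i^-)/(\kappa-1)$ and $A_i=S_i^--B_i$. Both are positive semidefinite, and $S_i=A_i+w_iB_i$ with $w_i\in\{1,\kappa\}$. Apply $B_i^{1/2}$ to agent $i$'s disagreements and inputs to form a sequence $y_i$. Collect the corresponding $A_i^{1/2}$ terms of all agents in $y_0$. Then

$$
J_W(u)=\|y_0\|^2+\sum_{i=1}^Nw_i\|y_i\|^2 .
$$

The map $u\mapsto y$ is affine and takes the finite-cost elements of $\mathcal U$ onto a convex subset $\mathcal C$ of a Hilbert space. Since $R_i\succ0$, the *plan* $y$ determines $u$, and convergence of plans implies pointwise convergence of inputs. Hence $\mathcal C$ is closed.

An agent of type $w$ will report a bit with law $P_w$, where $P_1=(1-q,q)$ and $P_\kappa=(q,1-q)$. Write $\mathbb E_w$ for expectation under $P_w$. The constant $\delta$ measures how well this bit estimates $1/w$. For $Y\in\mathbb R^2$, let

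$$
L(Y)=\mathbb E_1(1-Y)^2,\qquad H(Y)=\mathbb E_\kappa(1-\kappa Y)^2 .
$$

**Lemma 2.** There is an $r\in(0,1/\kappa]$ such that

$$
b_z=\frac{P_\kappa(z)}{P_\kappa(z)+rP_1(z)},\qquad Y_z=1-hb_z\qquad(z=0,1)
$$

satisfy $L(Y)=H(Y)=\delta$, and every $Y'\in\mathbb R^2$ satisfies

$$
\kappa^2rL(Y')+H(Y')\ge(1+\kappa^2r)\delta. \tag{2}
$$

Moreover, with $c=2\cosh\epsilon-1$ and $c'=(\kappa c+1)/(\kappa+1)$,

$$
\frac{\kappa-1}{\kappa+\sqrt c}\le\sqrt\delta\le\frac{\kappa-1}{\kappa+\sqrt{c'}}. \tag{3}
$$

*Proof.* For $Y'=1-hb'$ we have $L=h^2\mathbb E_1b'^2$ and $H=\kappa^2h^2\mathbb E_\kappa(1-b')^2$. For fixed $r$, the left side of (2) is therefore minimized at $b'=b$. With $D_z=P_\kappa(z)+rP_1(z)$, the minimum is

$$
(\kappa-1)^2r\sigma^2(D_0^{-1}+D_1^{-1})=(1+\kappa^2r)\beta(r),
$$

where $\beta(r)$ is the fraction in (1).

At $r=0$, the minimizer has $L>H=0$. At $r=1/\kappa$, it has $H-L=h^2\sigma^2(1-2q)(D_0^{-2}-D_1^{-2})\ge0$. So $L=H=\beta(r)$ at some $r\in(0,1/\kappa]$. Using this $Y$ as a candidate for any other $r'$ gives $\beta(r')\le\beta(r)$. Thus $\beta(r)=\delta$, and (2) follows.

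Finally,

$$
\frac{h^2}{\beta(r')}=\Big(1+\frac1{\kappa^2r'}\Big)\Big(1+r'\,\frac{c+r'}{1+r'}\Big).
$$

The fraction $(c+r')/(1+r')$ is at most $c$, and it is at least $c'$ when $r'\le1/\kappa$. Taking $r'=1/(\kappa\sqrt c)$ gives the lower bound in (3). Taking $r'=r$ and applying the Cauchy–Schwarz inequality gives the upper bound. ∎

The two limits stated in the abstract follow from (3). Fix $r,b,Y$ as in Lemma 2, so that $0<b_0<b_1<1$ and $\Delta Y>0$. Define a linear map on $\mathbb R^2$ by

$$
\Psi\lambda=Y\lambda-\theta\,\Delta Y\,\Delta\lambda\cdot(1-q,\;q),\qquad 
\theta=\frac{\sigma^2(b_0+b_1)}{(1-q)^2b_0+q^2b_1}. \tag{4}
$$

**Lemma 3.** The map $\Psi$ is invertible. There are constants $\mu_1=0$ and $\mu_\kappa\ge0$ such that, for $w\in\{1,\kappa\}$, $\lambda\in\mathbb R^2$ and $y=\Psi\lambda$,

$$
\mathbb E_w[\lambda y]\ge0, \tag{5}
$$

$$
\mathbb E_w[2\lambda y-wy^2]+2\mu_w\,\Delta\lambda\,\Delta y\ \ge\ \frac{(\mathbb E_w\lambda)^2}{\rho w}. \tag{6}
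$$

*Proof.* The inequality $\theta\le1$ is equivalent to $(1-q)b_0\ge qb_1$, that is, to $D_0\le D_1$. This holds because $r\le1$. Thus $\theta\in(0,1]$.

Fix $w$. Let $\zeta$ be the pair with $\mathbb E_w\zeta=0$ and $\Delta\zeta=1$, so that $\mathbb E_w[\zeta a]=\sigma^2\Delta a$ for every pair $a$. Put $X=wY$, $f=w\Psi\zeta$ and $\bar\lambda=\mathbb E_w\lambda$. Then $\lambda=\bar\lambda+(\Delta\lambda)\zeta$ and $wy=\bar\lambda X+(\Delta\lambda)f$. With $\nu=\sigma^2+\mu_w$, the left side of (6), multiplied by $w$, equals

$$
\bar\lambda^2\,\mathbb E_w[2X-X^2]+2\bar\lambda\Delta\lambda\big(\nu\Delta X-\mathbb E_w[f(X-1)]\big)+(\Delta\lambda)^2\big(2\nu\Delta f-\mathbb E_wf^2\big). \tag{7}
$$

By Lemma 2, $\mathbb E_w[2X-X^2]=1-\delta=1/\rho$. Hence (6) holds provided that

$$
\mathbb E_w[f(X-1)]=\nu\Delta X,\qquad \mathbb E_wf^2\le2\nu\Delta f,\qquad \nu\ge\sigma^2. \tag{8}
$$

*Type $w=\kappa$.* Here $\zeta=(1-q,-q)$ and $X_0>X_1\ge1$. Treat $\theta$ temporarily as a free parameter.

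At $\theta=0$, we have $f=((1-q)X_0,-qX_1)$. The equality in (8) gives $\nu=\sigma^2(X_0+X_1-1)\ge\sigma^2X_0\ge\sigma^2$. Also

$$
\mathbb E_\kappa f^2=\sigma^2\big((1-q)X_0^2+qX_1^2\big)\le\sigma^2X_0\Delta f\le\nu\Delta f .
$$

So (8) holds, and (5) holds because $Y>0$.

At $\theta=1$, we have $f=((1-q)X_1,-qX_0)$. Then $\mathbb E_\kappa[fX]=0$ and $\mathbb E_\kappa f=-\sigma^2\Delta X$, so $\nu=\sigma^2$. Moreover,

$$
2\nu\Delta f-\mathbb E_\kappa f^2=\sigma^2\,\mathbb E_\kappa[2X-X^2]>0 .
$$

Thus (6) holds with $\mu_\kappa=0$, which implies (5).

Now $\Psi$, $f$ and $\nu$ are affine in $\theta$. Condition (5) is linear in $\Psi$, and the set $\{(f,\nu):\mathbb E_\kappa f^2\le2\nu\Delta f,\ \nu\ge0,\ \Delta f\ge0\}$ is a convex second-order cone. Hence (5) and (8) hold for every $\theta\in[0,1]$.

*Type $w=1$.* Here $\zeta=(q,-(1-q))$, and we take $\nu=\sigma^2$. Put $G=1-Y=hb$ and

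$$
\chi=\zeta-f=G\zeta+\theta\Delta Y\cdot(1-q,\;q).
$$

The equality in (8) becomes $\mathbb E_1[\chi G]=0$, and the coefficient of $(\Delta\lambda)^2$ in (7) becomes $\sigma^2-\mathbb E_1\chi^2$. By the choice of $\theta$,

$$
\mathbb E_1[\chi G]=\Delta Y\big[-\sigma^2(G_0+G_1)+\theta\big((1-q)^2G_0+q^2G_1\big)\big]=0 .
$$

Consequently $\chi=\alpha\,(qG_1,-(1-q)G_0)$ for some real $\alpha$, and $\mathbb E_1\chi^2=\alpha^2\sigma^2\delta$. From $\chi_0>0$ and $\chi_1\ge-(1-q)G_1$ we get $0<\alpha\le b_1/b_0<1/b_0$.

The identities $L=H=\delta$ and the triangle inequality in $L^2(P_1)$ give

$$
\sqrt\delta=\sqrt{\mathbb E_1b^2}-\sqrt{\mathbb E_\kappa(1-b)^2}\le\big(b_0+\sqrt q\,(b_1-b_0)\big)-\sqrt q\,(1-b_0)\le b_0 .
$$

Thus $\mathbb E_1\chi^2<\sigma^2$, and (7) is positive definite in $\lambda$. This proves (6) with $\mu_1=0$, and hence (5). It also shows that $\Psi\lambda=0$ forces $\lambda=0$. ∎

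Summing over an orthonormal basis extends (5) and (6) to pairs with entries in a Hilbert space.

Consider a family of plans $y(z)\in\mathcal C$, indexed by $z\in\{0,1\}^N$. Set $\lambda_0(z)=y_0(z)$. For $i\ge1$, obtain $\lambda_i$ by applying $\Psi^{-1}$ to $y_i$ as a function of the bit $z_i$, with the other bits fixed. We require

$$
\langle\lambda(z),\,v-y(z)\rangle\ge0\qquad\text{for all }v\in\mathcal C,\ z\in\{0,1\}^N. \tag{9}
$$

Such a family exists. Give $z$ the law $P_1^{\otimes N}$. By (6) with $w=1$, we have $\mathbb E\langle\lambda,y\rangle\ge\frac12\mathbb E\|y\|^2$. Apply Lemma 1 to the form $(y,v)\mapsto\mathbb E\langle\lambda,v\rangle$ on the set of $\mathcal C$-valued families. Varying $v$ at a single $z$ gives (9).

> **Algorithm 1** (one-bit private LQR consensus)
>
> 1. From the public data, compute $\Psi$ by (4) and the plans $y(z)$ by (9).
> 2. Before moving, each agent $i$ draws $z_i\sim P_{w_i}$ independently and broadcasts it.
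> 3. Each agent applies its part of the input sequence determined by $y(z)$.

### B. Privacy and Cost Analysis

For $a,b\ge0$, let $V_T(a,b)$ be the infimum of $\sum_{t=0}^{T-1}[a\,g(t+1)^2+b\,(g(t+1)-g(t))^2]$ over real sequences with $g(0)=1$. For finite $T$, $V_T(a,b)\to Ta$ as $b\to\infty$. For $T=\infty$ and $b>0$, the scalar Riccati equation $V^2+aV=ab$ gives

$$
V_\infty(a,b)=\frac{2b\sqrt a}{\sqrt{a+4b}+\sqrt a}. \tag{10}
$$

**Theorem 1.** On every two-level instance, the messages and all trajectories of Algorithm 1 are together $\epsilon$-differentially private, and $\mathbb E[J_W]\le\rho J_W^*$ for every $W$. If $T=\infty$, there are no constraints, and every $R_i$ is public, then $\mathbb E[J_W]\le\sqrt\rho\,J_W^*$.

*Proof.* Changing $w_i$ changes the probability of any $z$ by a factor of at most $(1-q)/q=\mathrm e^\epsilon$. Everything else is a function of $z$, which proves privacy.

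Fix $W$, and let $\Delta_i$ denote the difference across bit $i$. Apply (9) at two points that differ only in this bit, using each plan as the competitor for the other. Adding the two inequalities gives

$$
\sum_{j=0}^N\langle\Delta_i\lambda_j,\Delta_iy_j\rangle\le0 .
$$

The term $j=0$ is nonnegative. For $j\notin\{0,i\}$, the operator $\Delta_i$ commutes with $\Psi$ acting on bit $j$, so (5) shows that the $j$th term has nonnegative expectation. Therefore

$$
\mathbb E\langle\Delta_i\lambda_i,\Delta_iy_i\rangle\le0. \tag{11}
$$

Let $\bar\lambda_i$ be the average of $\lambda_i$ over $z_i$, and fix $v\in\mathcal C$. Apply (6) conditionally on the other bits, take expectations, and use (11):

$$
\mathbb E\big[2\langle\lambda_i,y_i\rangle-w_i\|y_i\|^2\big]\ge\frac{\mathbb E\|\bar\lambda_i\|^2}{\rho w_i}\ge2\,\mathbb E\langle\lambda_i,v_i\rangle-\rho w_i\|v_i\|^2 .
$$

Also $\|y_0\|^2\le\|v_0\|^2+2\langle\lambda_0,y_0-v_0\rangle$. Summing and using (9) yields

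$$
\mathbb E[J_W]\le\|v_0\|^2+\rho\sum_{i=1}^Nw_i\|v_i\|^2. \tag{12}
$$

Taking $v$ optimal for $W$ proves the first bound.

If the $R_i$ are public, all input costs belong to $y_0$. Then (12) bounds $\mathbb E[J_W]$ by the optimal cost for the weights $(\rho Q_i,R_i)$. Without constraints, a linear change of the stacked coordinates makes the input cost matrix the identity and the disagreement cost matrix diagonal. The dynamics remain single integrators, so the problem splits into scalar problems. By (10), $V_\infty(\rho a,1)\le\sqrt\rho\,V_\infty(a,1)$, which proves the second bound. ∎

**Remark 1.** Every plan has finite cost. If $T=\infty$ and the graph has a spanning tree, all disagreements therefore tend to zero, for every realization of the bits.

### C. Lower Bound for All Private Protocols

The next lemma reduces a network lower bound to an estimation problem for one agent. Let $Q$ be a random element of a finite set $\mathcal Q$ of positive definite $n\times n$ matrices, and let $0\ne v\in\mathbb R^n$. Define

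$$
\Lambda=v^\top\mathbb E[Q^{-1}]v,\qquad \Gamma=\sup\ \mathbb E\big[2v^\top Z-\|Z\|_Q^2\big].
$$

The supremum is over square-integrable random vectors $Z$ whose conditional laws, given any two values of $Q$, are within a factor $\mathrm e^\epsilon$ of each other. Note that $0<\Gamma\le\Lambda$.

**Lemma 4.** Consider unconstrained instances on undirected paths, in which every $R_i$ is public and every $Q_i$ is either public or ranges over $\mathcal Q$. For each finite $T$, these satisfy $\sup\Pi\ge\Lambda/\Gamma$. For $n=1$ and $T=\infty$, they satisfy $\sup\Pi\ge\sqrt{\Lambda/\Gamma}$.

*Proof.* Take a path with agents $0,\dots,2m$ and a small $\gamma>0$.

- Agent $2k-1$ has a private matrix $Q^{(k)}\in\mathcal Q$, for $k=1,\dots,m$. Even agents have $Q_i=\gamma I$.
- The two end agents have $R_i=\gamma^{-1}I$. All others have $R_i=\gamma I$.
- The initial states are $x_j(0)=(\frac j{2m}-\frac12)d$, where $d=\mathbb E[Q^{-1}]v$.

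Draw the $Q^{(k)}$ as independent copies of $Q$. A protocol's worst-case ratio is at least $\mathbb E[J_W]/\mathbb E[J_W^*]$, where the expectations now include $W$. We may assume that its expected cost is finite.

*Cost of a private protocol.* Put $Z_k(t)=x_{2k}(t)-x_{2k-2}(t)$. Wherever agent $2k-1$ stands, its disagreement cost is at least $\frac12\|Z_k(t)\|_{Q^{(k)}}^2$. The vector $Z_k(t)$ is determined by the inputs of other agents, and the other private matrices are independent of $Q^{(k)}$. By Definition 1, every multiple of $Z_k(t)$ is admissible in the definition of $\Gamma$. Hence, for all real $\alpha$,

$$
\mathbb E\|Z_k(t)\|_{Q^{(k)}}^2\ge2\alpha\,v^\top\mathbb E Z_k(t)-\alpha^2\Gamma .
$$

Let $g(t)=v^\top\mathbb E[x_{2m}(t)-x_0(t)]$, so that $g(0)=\Lambda$. Sum over $k$ and choose $\alpha=g(t)/(m\Gamma)$. The expected disagreement cost at time $t$ is then at least $g(t)^2/(2m\Gamma)$. The expected input cost of the end agents is at least $(g(t+1)-g(t))^2/(2\gamma\|v\|^2)$. Thus

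$$
\mathbb E[J_W]\ge\Lambda^2\,V_T\Big(\frac1{2m\Gamma},\frac1{2\gamma\|v\|^2}\Big). \tag{13}
$$

*The centralized cost.* Let $\Sigma=\sum_k(Q^{(k)})^{-1}$. Define a configuration $\xi$ with the same end points as $x(0)$ by

$$
\xi_{2k}-\xi_{2k-2}=(Q^{(k)})^{-1}\Sigma^{-1}d,
$$

placing the odd agents at the midpoints. Their total disagreement cost in $\xi$ is $a_W=\frac12d^\top\Sigma^{-1}d$. By the law of large numbers, $2m\,a_W\to\Lambda$ almost surely as $m\to\infty$, and this quantity is uniformly bounded.

For finite $T$, moving to $\xi$ and staying there costs $Ta_W+O(\gamma)$. As $\gamma\to0$, the right side of (13) tends to $T\Lambda^2/(2m\Gamma)$. Letting $\gamma\to0$ and then $m\to\infty$ gives the ratio $\Lambda/\Gamma$.

For $n=1$ and $T=\infty$, scale $v$ to $1$, so that $d=\Lambda$. Use $x(t)=\omega^t\xi$ for $t\ge1$, with $1-\omega=\sqrt{2\gamma a_W}/\Lambda$. As $\gamma\to0$, the cost is

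$$
\frac{\Lambda^2(1-\omega)}{2\gamma(1+\omega)}+\frac{(a_W+O(\gamma))\,\omega^2}{1-\omega^2}+O(\gamma)=(1+o(1))\,\Lambda\sqrt{\frac{a_W}{2\gamma}} .
$$

By (10), the right side of (13) is $(1+o(1))\Lambda^2/\sqrt{4m\Gamma\gamma}$. Letting $\gamma\to0$ and then $m\to\infty$ gives $\sqrt{\Lambda/\Gamma}$. ∎

**Theorem 2.** For every finite $T$, the supremum of $\Pi$ over two-level instances is exactly $\rho(\kappa,\epsilon)$. For $T=\infty$, its supremum over unconstrained two-level instances with public $R_i$ is exactly $\sqrt{\rho(\kappa,\epsilon)}$. Both values are approached by unconstrained scalar instances on undirected paths.

*Proof.* Theorem 1 gives the upper bounds. For the lower bounds, apply Lemma 4 with $v=1$, $\mathcal Q=\{1,\kappa\}$ and $\mathbb P(Q=1):\mathbb P(Q=\kappa)=\kappa r:1$, where $r$ comes from Lemma 2.

Let $\nu_1,\nu_\kappa$ be the conditional laws of an admissible $Z$. As in [14], privacy makes

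$$
\alpha_0=\frac{(1-q)\nu_1-q\nu_\kappa}{1-2q},\qquad \alpha_1=\frac{(1-q)\nu_\kappa-q\nu_1}{1-2q}
$$

probability measures, and $\nu_w=P_w(0)\alpha_0+P_w(1)\alpha_1$. Let $Y'_z$ be the mean of $\alpha_z$. The identity $2Z-wZ^2=(1-(1-wZ)^2)/w$, Jensen's inequality and (2) give

$$
\mathbb E[2Z-QZ^2]\le\Lambda\Big(1-\frac{\kappa^2rL(Y')+H(Y')}{1+\kappa^2r}\Big)\le\Lambda(1-\delta).
$$

Hence $\Lambda/\Gamma\ge\rho$. ∎

**Remark 2.** The theorem shows that interaction, noise design and a trusted curator cannot improve the worst case of Algorithm 1 in these two classes. When $1\ll\mathrm e^{\epsilon/2}\ll\kappa$, (3) gives $\rho\sim\frac12\kappa\,\mathrm e^{-\epsilon/2}$. The exponent has an informal explanation. If a fraction $p$ of the agents on the path have the small weight, the optimum lets them absorb the gap, at a cost proportional to $1/p$. A private protocol can spread the gap evenly, paying $\kappa$, or concentrate it, paying $\kappa\mathrm e^{-\epsilon}/p^2$ for the agents it selects wrongly. The ratio is largest at $p\approx\mathrm e^{-\epsilon/2}$.

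### D. General Finite Feasible Sets

For $K\ge2$, put $\eta=\min\{1,(K-1)\mathrm e^{-\epsilon}\}$ and $s=(\kappa-1)\sqrt\eta$.

**Theorem 3.** For every finite $T$, the supremum of $\Pi$ over $K$-level instances satisfies

$$
1+\frac{s^2}{300(1+s)}\ \le\ \sup\Pi\ \le\ 1+\frac{4s^2}{1+s}.
$$

The lower bound uses unconstrained paths with $n=K$. The upper bound also holds for $T=\infty$, and needs only one broadcast per agent and the solution of one team LQR problem. If $\eta<1$ and $s<1$, the ratio $1/(1-s^2)$ is achieved in the same way.

*Proof of the upper bound.* Normalizing by $\bar S_i$, write $J_W=\sum_i\|y_i\|_{M_i}^2$ with $I\preceq M_i\preceq\kappa I$ and $y$ in a closed convex set. Let $y$ be optimal for reported weights $\hat M_i$, and put $\lambda_i=\hat M_iy_i$. Then $\langle\lambda,v-y\rangle\ge0$ for every feasible $v$. Suppose that, for some $\delta'<1$ and all $i$,

$$
\mathbb E\|M_iy_i-\lambda_i\|_{M_i^{-1}}^2\le\delta'\,\mathbb E\|\lambda_i\|_{M_i^{-1}}^2. \tag{14}
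$$

Expanding the square and using $2\langle\lambda_i,v_i\rangle\le(1-\delta')\|\lambda_i\|_{M_i^{-1}}^2+\|v_i\|_{M_i}^2/(1-\delta')$ gives

$$
\mathbb E\|y_i\|_{M_i}^2\le2\,\mathbb E\langle\lambda_i,y_i-v_i\rangle+\frac{\|v_i\|_{M_i}^2}{1-\delta'} .
$$

Summing over $i$ shows that the ratio is at most $1/(1-\delta')$.

If $\eta=1$, send nothing and use $\hat M_i=\frac{\kappa+1}2I$. Then (14) holds with $\delta'=(\frac{\kappa-1}{\kappa+1})^2$, and the ratio is at most $1+s^2/(4(1+s))$.

If $\eta<1$, each agent independently reports a feasible pair, with the true pair $\mathrm e^\epsilon$ times as likely as each false one. This is $\epsilon$-differentially private, and the odds of a false report are at most $\eta$. Fix the other reports. Let $y$ and $y'$ be the plans when agent $i$ reports its true $M$ and a false $M'$, respectively. Adding the two optimality conditions and dropping the nonnegative terms of the other agents gives

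$$
\langle My_i-M'y_i',\,y_i-y_i'\rangle\le0 .
$$

Put $a=M^{1/2}y_i$, $a'=M'^{1/2}y_i'$ and $E=M^{1/2}M'^{-1/2}$. The last inequality reads

$$
\|a\|^2+\|a'\|^2\le\langle a,(E+E^{-\top})a'\rangle .
$$

The singular values of $E$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, so the polar decomposition gives $\|E\pm E^{-\top}\|\le\kappa^{1/2}\pm\kappa^{-1/2}$. It follows that $\|a'\|\le\sqrt\kappa\,\|a\|$, and then

$$
\|(M-M')y_i'\|_{M^{-1}}=\|(E-E^{-\top})a'\|\le(\kappa-1)\|a\| .
$$

Under the true report, the error in (14) vanishes and $\|\lambda_i\|_{M^{-1}}=\|a\|$. So (14) holds with $\delta'=s^2$, which gives the ratio $1/(1-s^2)$ when $s<1$.

For $s>1/\sqrt3$, first replace every feasible $M$ by $M^\flat=I+(M-I)/(\sqrt3s)$. The new instance has parameter $1/\sqrt3$ in place of $s$, and $M^\flat\preceq M\preceq\sqrt3s\,M^\flat$. The ratio is thus at most $\frac32\sqrt3\,s$. Both this bound and $1/(1-s^2)$, the latter for $s\le1/\sqrt3$, are at most $1+4s^2/(1+s)$.

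*Proof of the lower bound.* Let $e_0,\dots,e_{K-1}$ be orthonormal, and put $v_k=(e_0+e_k)/\sqrt2$ for $k\ge1$. In Lemma 4, take $v=e_0$. Let $Q=\kappa I$ with probability $1-p$, and let $Q=\kappa(I-hv_kv_k^\top)$ with probability $p/(K-1)$ for each $k\ge1$, where

$$
p=\tfrac1{16}\min\{\kappa\eta,\sqrt\eta\}.
$$

All these matrices lie between $I$ and $\kappa I$, and $\kappa\Lambda=1+\frac12ph+\frac12p\kappa h^2$.

Write an admissible $Z$ as $(e_0+U)/\kappa$, and put $t_k=v_k^\top U$. The quantity $\kappa(2v^\top Z-\|Z\|_Q^2)$ equals $1-\|U\|^2$ when $Q=\kappa I$. For type $k\ge1$, it equals $1+h/2+\phi_k$, where

$$
\phi_k=\sqrt2\,ht_k+ht_k^2-\|U\|^2 .
$$

For $k\ne l$ we have $t_k^2+t_l^2\le\frac32\|U\|^2$. So at most one index, denoted $k(U)$, has $t_k^2>\frac34\|U\|^2$. For that index, $\phi_k\le\sqrt2\,h\|U\|$. For every other index,

$$
\phi_k\le\sqrt2\,ht_k-\big(\tfrac43-h\big)t_k^2\le\frac{3\kappa h^2}{2(\kappa+3)} .
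$$

Let $\mathbb E_0$ denote expectation given $Q=\kappa I$. Let $\ell_k\le\mathrm e^\epsilon$ be the density of the law of $U$ under type $k$ with respect to its law under $Q=\kappa I$. Put $F=\ell_{k(U)}(U)/(K-1)$, with $F=0$ if no such index exists. Then $F\le1/\eta$ and $\mathbb E_0F\le1$, so $\mathbb E_0F^2\le1/\eta$. Since $p\le\frac12$,

$$
\mathbb E_0\big[\sqrt2\,hpF\|U\|-(1-p)\|U\|^2\big]\le h^2p^2/\eta .
$$

Combining these bounds gives

$$
\kappa\Gamma\le1+\frac{ph}2+\frac{3p\kappa h^2}{2(\kappa+3)}+\frac{h^2p^2}{\eta}.
$$

The right side is below $1.13$. It also follows that

$$
\kappa(\Lambda-\Gamma)\ge\frac{ph^2}2\Big(\frac{\kappa^2}{\kappa+3}-\frac{2p}\eta\Big)\ge\frac{p\kappa h^2}{16}=\frac{\min\{s^2,hs\}}{256}.
$$

Finally, $s\le\kappa-1$ implies $h\ge s/(1+s)$. Hence $\Lambda/\Gamma-1\ge s^2/(300(1+s))$. ∎

**Remark 3.** Let $0<\alpha\le1$, and suppose $(\kappa-1)^2/\alpha$ exceeds a sufficiently large absolute constant. By Theorem 3, the smallest budget that guarantees the ratio $1+\alpha$ on all finite-horizon $K$-level instances is

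$$
\epsilon=\ln(K-1)+2\ln(\kappa-1)+\ln(1/\alpha)+O(1).
$$

## IV. Numerical Example

The table evaluates the exact worst-case ratios for $\kappa=100$. The bounds (3) determine every digit shown.

| $\epsilon$ | $\to0$ | $2$ | $5$ | $10$ |
|---|---|---|---|---|
| $\rho$ | 25.5 | 14.7 | 4.5 | 1.19 |
| $\sqrt\rho$ | 5.05 | 3.8 | 2.1 | 1.09 |

The four-agent example of [1] has $Q_i\in\{6I,7I,8I\}$ and $R_i\in\{2I,3I\}$. It is $6$-level with $\kappa=3/2$, and no two of its pairs are proportional. Its graph is strongly connected, so the reports can be relayed to all agents before they move.

With a total budget $\epsilon=5$, we have $s^2=\frac54\mathrm e^{-5}$. Theorem 3 then gives an expected cost within $0.85\%$ of the centralized optimum for every database and horizon, with exact asymptotic consensus when $T=\infty$. For comparison, [1] reports bounded consensus with an accumulated budget of about $21.98$ by time $120$, using only neighbor information.

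## V. Conclusion

For two ordered weight levels, the worst-case cost of private LQR consensus is exactly $\rho(\kappa,\epsilon)$ over finite horizons. It is exactly $\sqrt{\rho(\kappa,\epsilon)}$ over an infinite horizon with public input weights and no constraints. For general finite feasible sets and finite horizons, the worst-case excess cost is determined up to absolute constants. None of the upper bounds depends on the number of agents or the state dimension. We have not determined the exact constant for unordered or larger feasible sets, or whether $\rho$ can be attained without computing $2^N$ coupled plans.
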